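# The Price of Never Violating a Constraint in No-Regret Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker with $N$ actions must keep the empirical frequency of his actions in a convex set, with certainty, at all times after a grace period. Du and Lehrer [6] obtained an average regret of $O(T^{-\frac{1-\varepsilon}{2}})$ in this model. They asked whether $\varepsilon$ can be removed and whether convexity is needed. Let $d$ be the margin by which some mixed action satisfies the constraints. We prove the following. (i) Against any fixed sequence of states, an expected total regret of $\sqrt{T\ln N}+\lceil (N+1)/d\rceil$ is attainable, so the constraints cost only an additive constant. (ii) Against an adaptive adversary, for $N\ge3$ and large $T$, the optimal worst-case total regret is $\Theta(\sqrt{T\ln N}+\sqrt{T/d})$. The previous bound had order $\sqrt T/d$ and required a safe pure action. (iii) Convexity is necessary for no-regret in probability, but not for no-regret in expectation.

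**JEL classification.** C61, C72, D81, D83

**Keywords.** constrained no-regret, minimax regret, adaptive adversary, online rounding, non-convex constraints

## 1 Introduction

In a dynamic decision problem, a decision maker (DM) repeatedly selects one of $N$ actions, and an adversary selects the state that determines its payoff. The DM is judged by his regret, the amount by which the best stationary alternative would have outperformed him. Without constraints, the optimal total regret after $T$ rounds has order $\sqrt{T\ln N}$.

Often the DM's record is itself regulated. A trader may face a cap on how often he rebalances, and a market maker a floor on how often he quotes. Du and Lehrer [6] model this by a polytope of legal frequencies and an arbitrary penalty for being outside it. Their main theorem gives, for every $\varepsilon>0$, a strategy that never violates the constraints after a deterministic time. Its expected total regret against every fixed sequence of states is $O(T^{\frac{1+\varepsilon}{2}})$.

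The difficulty is that legal mixed actions can produce an illegal record. The DM can protect himself by accumulating slack, but slack is expensive. If the constraints can be met only with a small margin $d$, one unit of slack takes $1/d$ rounds to acquire. Covering random fluctuations of size $\sqrt T$ in this way costs $\sqrt T/d$.

We ask how much of this cost is necessary, and obtain three answers.

(i) Against fixed sequences of states, which is the setting of [6], the cost does not grow with time. Any regret bound that is attainable when the constraints hold only in expectation remains attainable, up to an additive constant, when they must hold surely.

(ii) Against an adversary who reacts to past actions, the cost has order $\sqrt{T/d}$. Our upper and lower bounds match up to a universal constant, and the upper bound does not depend on the number of constraints.

(iii) If regret must vanish in probability for every payoff function, the legal set must contain the convex hull of the alternatives. Under the expected-regret criterion of [6], however, some sets with holes admit the same rate as convex sets.

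### 1.1 Related literature

No-regret strategies go back to Hannan [8] and Blackwell [2]; see Cesa-Bianchi and Lugosi [4]. Mannor *et al.* [11] study constraints that may depend on the states but need to hold only asymptotically. Our results concern the model of [6], in which the constraints involve actions alone.

The closest result besides [6] is by Fournier *et al.* [7]. They approach a target while keeping the average vector payoff in an open convex set. They assume a safe pure action, whose payoffs are at distance $\delta$ from the forbidden region, and play it whenever the boundary is near. The resulting rate is $O(1/(\delta\sqrt T))$ (their Lemma 10). Thus, when some pure action satisfies all constraints strictly, the exponent $1/2$ is already due to them. We need no safe action. In our model we reduce the dependence on the margin to its square root, prove that this is optimal, and remove it from the leading term for fixed sequences.

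Long-term and anytime constraints are also studied in online convex optimization [9, 10, 14, 15]. There the DM chooses a point of a convex set, so the passage from mixed to realized actions does not arise. Patil *et al.* [12] impose anytime quotas on realized actions in stochastic bandits.

Two of our tools are borrowed. Lemma 1 is the standard analysis of following the regularized leader [13]. The scheme in Lemma 3 adapts two devices of Ajtai *et al.* [1]: rounding one binary digit at a time, and balancing every pair of coordinates separately. Doerr *et al.* [5] use digit-by-digit rounding to obtain unbiasedness offline. Cembrano *et al.* [3] show that unbiased online rounding with deviations below one is impossible for $N\ge4$. The quadratic potentials in Lemma 4 and Theorem 3(i) follow Blackwell [2].

### 1.2 The structure of the paper

Section 2 presents the model and an example. Section 3 develops two tools shared by our strategies. Section 4 states and proves the main theorems, and Section 5 treats non-convex sets. Section 6 concludes. Lemmas not proved in the text are proved in the Appendix.

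## 2 The Model

### 2.1 A dynamic decision problem

Let $A$ be a set of $N\ge2$ actions, $B$ a finite set of states, and $f:A\times B\to[0,1]$ a payoff function. In round $t$ the DM and the adversary simultaneously choose $a_t$ and $b_t$, and both choices are then observed. We write $\mathbb 1_a$ for the unit vector of action $a$, and set
$$g_t=f(\cdot,b_t),\qquad S_T=\sum_{t\le T}\mathbb 1_{a_t},\qquad \bar a^T=S_T/T .$$

A strategy of the DM maps histories to the set $\Delta(A)$ of mixed actions. We also allow private coins, which by Kuhn's theorem adds no power. The adversary may follow a *fixed sequence* of states. He may instead be *adaptive*, choosing $b_t$ as a function of the history before round $t$.

#### 2.1.1 Constraints, margin and regret

The legal set is
$$K=\{p\in\Delta(A):\ C_\ell\, p\le w_\ell\ \text{ for every }\ell\},$$
where there may be infinitely many constraints. On $\Delta(A)$, a constraint is unchanged if we add the same number to $w_\ell$ and to all entries of $C_\ell$, or multiply both sides by a positive number. We therefore assume
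$$C_\ell\ge0,\qquad \sum_a C_\ell(a)\le1. \tag{1}$$

**Definition 1.** *The constraints have* margin $d\in(0,1]$ *if some $m\in\Delta(A)$ satisfies $C_\ell m\le w_\ell-d$ for every $\ell$.*

Interiors and balls are taken in the affine hull of $\Delta(A)$. A positive margin gives $(1-d)m+d\Delta(A)\subseteq K$, so $K$ has a non-empty interior.

Conversely, every closed convex $K\subseteq\Delta(A)$ with a non-empty interior has a representation with a positive margin. Choose rows with minimum $0$ and sum $1$, so that each has an entry of at least $1/N$. If $m+\rho(\mathbb 1_a-\mathbb 1_{a'})\in K$ for all $a,a'$, then $\rho/N$ is a margin. In particular, every problem covered by [6] is covered here.

**Definition 2.** *A strategy is* $T_1$-legal *if, for every sequence of states, with probability one, $\bar a^T\in K$ for all $T\ge T_1$. It is* legal in expectation *if $\mathbb E[\bar a^T]\in K$ for every sequence of states and every $T\ge1$.*

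A finite history that has positive probability against an adaptive adversary also has positive probability against some fixed sequence. Hence $T_1$-legality holds against adaptive adversaries as well.

The total regret is
$$\mathrm{Reg}_T=\max_{p\in K}\sum_{t=1}^T\langle g_t,\,p-\mathbb 1_{a_t}\rangle. \tag{2}$$
The quantity studied in [6] is $-(\mathrm{Reg}_T+\text{total penalty})/T$. Under a $T_1$-legal strategy only finitely many histories are penalized. For every penalty function, the total penalty is therefore bounded independently of $T$, and it suffices to study (2).

### 2.2 An illustrative example

Let $A=\{0,1,2\}$ and $0<\gamma\le1$, and require $|p_1-p_2|\le\gamma p_0$. In the form (1), the constraints read $\frac12p_i+\frac{1-\gamma}4p_0\le\frac14$ for $i=1,2$. They have margin $d=\gamma/4$.

Suppose that action $0$ pays $0$ and the other two pay $1$. Since $(0,\frac12,\frac12)\in K$, the regret equals $S_T(0)$. If a $T_1$-legal strategy plays $1$ or $2$ in a round $t>T_1$, then $|S(1)-S(2)|\ge1$ at time $t-1$ or at time $t$. Legality then forces $S_t(0)\ge1/\gamma$. Thus
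$$\mathrm{Reg}_T\ge\min\{T-T_1,\ 1/(4d)\}. \tag{3}$$

This cost need be paid only once: the DM can play $0$ for $\lceil1/\gamma\rceil$ rounds and then alternate between $1$ and $2$. But alternation is predictable. If the payoffs of $1$ and $2$ can vary, an adaptive adversary will exploit it. To be unpredictable the DM needs more room, and he has to pay for that room with action $0$.

## 3 A baseline strategy and a reserve of slack

We first let the DM receive the payoffs of mixed actions directly.

**Lemma 1.** *Let $K\subseteq\Delta(A)$ be closed and convex with a non-empty interior. There is a deterministic rule that chooses $p_s\in K$ as a function of $g_1,\dots,g_{s-1}$ such that, for all $n$ and all $g_1,\dots,g_n\in[0,1]^A$,*
$$\max_{p\in K}\sum_{s=1}^n\langle g_s,p-p_s\rangle\le\sqrt{n\ln N}.$$

Our strategies have two kinds of rounds, arranged according to a deterministic schedule.

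*Reserve rounds* imitate $m$. Let $Z_r$ be the vector of action counts in the first $r$ reserve rounds. In the next reserve round, the DM plays the first action $a$ with $Z_r(a)\le rm_a$. Such an action exists because both vectors sum to $r$. By induction, $Z_r(a)\le rm_a+1$ for all $r$ and $a$.

*Learning rounds* are numbered separately by $s=1,2,\dots$. In the $s$-th one, the DM receives a recommendation $p_s\in\Delta(A)$, plays an action $a_s$, and observes a payoff vector $g_s$. His *excess* after $n$ learning rounds is
$$Q_n=\sum_{s=1}^n(\mathbb 1_{a_s}-p_s).$$

**Lemma 2.** *Suppose that the first $T$ rounds consist of $r$ reserve rounds and $n\ge0$ learning rounds, and that $\sum_{s\le n}p_s\in nK$. If $D\ge0$, $\max_aQ_n(a)\le D$ and $rd\ge D+1$, then $\bar a^T\in K$.*

*Proof.* We have $S_T=Z_r+\sum_{s\le n}p_s+Q_n$. By (1),
$$C_\ell S_T\le r(w_\ell-d)+1+nw_\ell+D\le Tw_\ell .\qquad\square$$

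A reserve round adds at most $1$ to the regret. Therefore,
$$\mathrm{Reg}_T\le r+\max_{p\in K}\sum_{s=1}^n\langle g_s,p-p_s\rangle+\sum_{s=1}^n\langle g_s,p_s-\mathbb 1_{a_s}\rangle. \tag{4}$$

## 4 Optimal constrained no-regret strategies

Assume that the constraints have margin $d$, and put $T_0=\lceil1/d\rceil$. Our first main theorem concerns the setting of [6].

**Theorem 1.** *There is a $T_0$-legal strategy such that, for every fixed sequence of states and every $T$,*
$$\mathbb E[\mathrm{Reg}_T]\le\sqrt{T\ln N}+\left\lceil\frac{N+1}{d}\right\rceil. \tag{5}$$
*For each $T$ and $\delta\in(0,1)$, the probability that $\mathrm{Reg}_T$ exceeds this bound by more than $2\sqrt{T\ln(1/\delta)}$ is at most $\delta$.*

*More generally, let $\Gamma\ge0$ be non-decreasing. Suppose that some strategy is legal in expectation and has $\mathbb E[\mathrm{Reg}_T]\le\Gamma(T)$ for all $T$ and all fixed sequences. Then both conclusions hold with $\Gamma(T)$ in place of $\sqrt{T\ln N}$.*

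The second main theorem concerns adaptive adversaries.

**Theorem 2.** *(i) There is a $T_0$-legal strategy such that, for every adaptive adversary and every $T$,*
$$\mathbb E[\mathrm{Reg}_T]\le\sqrt{T\ln N}+4\sqrt{T/d}. \tag{6}$$
*For each $T$ and $\delta\in(0,1)$, the probability that $\mathrm{Reg}_T$ exceeds this bound by more than $3\sqrt{T\ln(1/\delta)}$ is at most $\delta$.*

*(ii) For every $N\ge3$ and $d\in(0,\frac14]$ there is a problem with $N$ actions, at most $N-1$ constraints and margin $d$ that has the following property. For every $T_1$ and every $T_1$-legal strategy, some adaptive adversary forces*
$$\mathbb E[\mathrm{Reg}_T]\ge\tfrac1{200}\sqrt{T/d}\qquad\text{for all }T\ge\max\{2T_1,1/d\}.$$

The unconstrained problem has every margin $d\le1$: take $C=0$ and $w=1$. Its worst-case expected regret is at least a universal constant times $\sqrt{T\ln N}$ for large $T$ [4, Section 3.7]. This gives the following.

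**Corollary 1.** *Among problems with $N\ge3$ actions and margin $d\le\frac14$, the optimal worst-case expected regret of $T_0$-legal strategies is, for large $T$ and up to universal constants,*

- *$\sqrt{T\ln N}$ against fixed sequences;*
- *$\sqrt{T\ln N}+\sqrt{T/d}$ against adaptive adversaries.*

**Remark 1.** The grace period is also nearly optimal. The constraints $p_a\le\frac1N+d$, $a\in A$, have margin $d$. When $T\equiv1\pmod N$, some action has been played at least $\frac{T-1}N+1$ times, so legality requires $Td\ge1-\frac1N$. Hence no strategy is $T_1$-legal with $T_1\le(1-\frac1N)/d-N$.

The two upper bounds use different rules for turning recommendations into actions. Each rule chooses $a_s$ using only $p_1,\dots,p_s$ and private coins.

**Lemma 3.** *There is a rule with the following properties.*

*(a) For all recommendations and all outcomes of the coins, $\|Q_n\|_\infty\le N$ for every $n$.*

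*(b) If the recommendations are deterministic, then $\mathbb E[\mathbb 1_{a_s}]=p_s$ for every $s$.*

*(c) If the vectors $g_s\in[0,1]^A$ are deterministic too, then for $x>0$,*
$$\mathbb P\Big(\sum_{s\le n}\langle g_s,p_s-\mathbb 1_{a_s}\rangle>x\Big)\le e^{-2x^2/(5n)}.$$

**Lemma 4.** *Fix numbers $1\le\lambda_1\le\lambda_2\le\cdots$. There is a rule with the following properties, even when $p_s$ and $g_s$ depend on the past.*

*(a) Surely, $\max_aQ_n(a)\le\lambda_n+1$ for every $n\ge1$.*

*(b) Surely,*
$$\sum_{s\le n}\langle g_s,p_s-\mathbb 1_{a_s}\rangle\le\sum_{s\le n}\frac1{\lambda_s}+M_n,$$
*where $(M_n)$ is a martingale with $M_0=0$. Given the past, each of its increments lies in an interval of length $3$.*

### 4.1 The main idea of the proofs

By Lemma 2, room for an excess of size $D$ costs about $D/d$ reserve rounds. Against a fixed sequence, the expected payoff depends only on the marginal distribution of each action. The DM can then correlate his actions so that the excess stays bounded, and he buys room only once.

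Against an adaptive adversary, the DM samples afresh in every round and buys room for an excess of size $\lambda$. When the sampled action has too large an excess, he replaces it by an action with no excess. Such a replacement costs one unit of payoff, whereas one more unit of room would cost $1/d$. About $T/\lambda$ replacements suffice. The total, $\lambda/d+T/\lambda$, has order $\sqrt{T/d}$ when $\lambda$ has order $\sqrt{dT}$. The lower bound shows that no strategy escapes this trade-off.

### 4.2 The proof of Theorem 1

The first $r=\lceil(N+1)/d\rceil$ rounds are reserve rounds, and all later rounds are learning rounds. Recommendations come from Lemma 1, applied to the learning rounds alone. Actions are chosen by the rule of Lemma 3.

For $T_0\le T\le r$, legality follows from Lemma 2 with $D=0$. For $T>r$, it follows from Lemma 2 with $D=N$ and Lemma 3(a).

The regret bounds are trivial for $T\le r$, so let $T>r$. Against a fixed sequence, $p_s$ and $g_s$ are deterministic. The middle term of (4) is at most $\sqrt{T\ln N}$. The last term has mean zero by Lemma 3(b). By Lemma 3(c), it exceeds $2\sqrt{T\ln(1/\delta)}$ with probability at most $\delta$.

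For the general statement, let $\tau$ be the given strategy. Define $p_s$ as the unconditional distribution of the $s$-th action of $\tau$ against the sequence $b_{r+1},b_{r+2},\dots$. It is determined by $b_{r+1},\dots,b_{r+s-1}$, so the DM can compute it. Legality in expectation gives $\sum_{s\le n}p_s\in nK$. The middle term of (4) now equals the expected regret of $\tau$ after $n$ rounds, which is at most $\Gamma(T)$. The rest of the proof is unchanged. $\square$

### 4.3 The proof of Theorem 2

**The upper bound.** Set
$$\lambda_s=\max\{1,\sqrt{2ds}\},\qquad r_s=\lceil(\lambda_s+2)/d\rceil .$$
Before the $s$-th learning round, play reserve rounds until their total number is $r_s$. In the learning rounds, use the recommendations of Lemma 1 and the rule of Lemma 4.

Consider a time $T\ge T_0$. If no learning round has occurred, Lemma 2 applies with $D=0$. If $n\ge1$ have occurred, there have been at least $r_n$ reserve rounds, and Lemma 2 applies with $D=\lambda_n+1$. So the strategy is $T_0$-legal.

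If $T\le16/d$, then $\mathrm{Reg}_T\le T\le4\sqrt{T/d}$. Suppose that $T>16/d$. The first round is a reserve round, so $n+1\le T$. The number of reserve rounds is therefore at most
$$r_{n+1}\le r_T\le\sqrt{2T/d}+3/d\le(\sqrt2+\tfrac34)\sqrt{T/d}.$$
Also, $\sum_{s\le n}1/\lambda_s\le\sqrt{2T/d}$. Since $2\sqrt2+\frac34<4$, inequality (4) and Lemmas 1 and 4 give
$$\mathrm{Reg}_T\le\sqrt{T\ln N}+4\sqrt{T/d}+M_n .$$
The number $n$ is deterministic, so $\mathbb E[M_n]=0$. The Azuma–Hoeffding inequality gives $\mathbb P(M_n>x)\le e^{-2x^2/(9T)}$. This proves (i).

**The problem used for the lower bound.** Partition $A$ into a set $A_1$ of $k\ge2$ actions and a non-empty set $A_0$. For $\gamma\in(0,1]$, impose
$$p_i+\frac{1-\gamma}{k}\,p(A_0)\le\frac1k\qquad(i\in A_1), \tag{7}$$
where $p(J)=\sum_{a\in J}p_a$. Each action in $A_0$ satisfies these constraints with slack $\gamma/k$. We choose the parameters as follows.

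- If $d\le\frac1{2(N-1)}$, take $k=N-1$ and $\gamma=2kd$. After division by $2$, the constraints satisfy (1) and have margin $d$.
- Otherwise, take $k=\lceil\frac1{2d}\rceil\in[2,N-1]$ and $\gamma=1$. The rows are unit vectors, and the slack is $1/k\ge d$.

In both cases,
$$\frac1{2d}\le\frac k\gamma\le\frac1d. \tag{8}$$

Let $B=\{0,1\}^A$ and $f(a,b)=b(a)$. The uniform distribution $u$ on $A_1$ belongs to $K$. Define $X_t\in\mathbb R^{A_1}$ by $X_t(i)=S_t(i)-S_t(A_1)/k$. If $\bar a^t\in K$, then (7) gives $X_t(i)\le\gamma S_t(A_0)/k$ for each $i$. The coordinates of $X_t$ sum to zero, so
$$\|X_t\|_1\le2\gamma S_t(A_0). \tag{9}$$

**The adversary.** Fix a $T_1$-legal strategy, and let $q_t$ be the distribution of $a_t$ given the observed history. The adversary sets $b_t(a)=1$ exactly when $q_t(a)<u(a)$. Then
$$\langle g_t,u-q_t\rangle=\theta_t,\qquad\text{where }\theta_t=\tfrac12\|q_t-u\|_1 .$$
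Hence $\mathbb E[\mathrm{Reg}_T]\ge\sum_{t\le T}\mathbb E[\theta_t]$.

Fix $T\ge\max\{2T_1,1/d\}$ and put $V=\frac1{140}\sqrt{kT/\gamma}$. By (8), $V\ge\frac1{200}\sqrt{T/d}$ and $V\le T/140$. Suppose, for a contradiction, that $\sum_{t\le T}\mathbb E[\theta_t]\le V$. Since $q_t(A_0)\le\theta_t$, inequality (9) yields
$$\mathbb E\|X_t\|_1\le2\gamma V\qquad(T_1\le t\le T). \tag{10}$$

**The potential.** Put $H=1+4\gamma V/k$, and define
$$\phi(y)=\begin{cases}y^2/(2H),&|y|\le H,\\ |y|-H/2,&|y|>H,\end{cases}\qquad \Psi(x)=\sum_{i\in A_1}\phi(x_i).$$
The function $\Psi$ is convex, differentiable and $1$-Lipschitz for $\|\cdot\|_1$. It satisfies $0\le\Psi(x)\le\|x\|_1$.

Playing $a$ changes $X$ by a vector $v_a$, where $v_a=\mathbb 1_a-u$ for $a\in A_1$ and $v_a=0$ for $a\in A_0$. For $i\in A_1$, the remainder
$$\Psi(x+v_i)-\Psi(x)-\langle\nabla\Psi(x),v_i\rangle$$
is a sum of non-negative terms, one for each coordinate. If $|x_i|\le H-1$, the $i$-th term equals $(1-1/k)^2/(2H)$, which is at least $1/(8H)$. At most $\|x\|_1/(H-1)$ coordinates fail this condition. Since $\sum_{i\in A_1}v_i=0$,
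$$\sum_au(a)\Psi(x+v_a)-\Psi(x)\ge\frac1{8H}\Big(1-\frac{\|x\|_1}{k(H-1)}\Big).$$

Any two of the numbers $\Psi(x+v_a)$ differ by at most $2$. Replacing $u$ by $q_t$ therefore lowers the left side by at most $2\theta_t$. Take $x=X_{t-1}$ and use (10) to obtain
$$\mathbb E[\Psi(X_t)-\Psi(X_{t-1})]\ge\frac1{16H}-2\mathbb E[\theta_t]\qquad(T_1<t\le T).$$
There are at least $T/2$ such rounds. Summing, and using (10) again,
$$2V\ge\mathbb E[\Psi(X_T)]\ge\frac T{32H}-2V .$$
Thus $VH\ge T/128$. On the other hand,
$$VH=V+\frac{4\gamma V^2}{k}\le\Big(\frac1{140}+\frac4{140^2}\Big)T<\frac T{128}.$$
This contradiction proves (ii). $\square$

**Remark 2.** Tightness does not depend on the normalization (1). Suppose instead that the rows have entries in $[-1,1]$ and can be satisfied with slack $\gamma\le1$. Shifting and rescaling gives margin $\gamma/(2N)$, so (6) is $O(\sqrt{NT/\gamma})$. For a matching lower bound, take $k=N-1$ and impose $p(J)-\frac{|J|}kp(A_1)-\gamma p(A_0)\le0$ for every $J\subseteq A_1$. Again $u\in K$, and legality implies (9). The same proof gives expected regret at least $\frac1{140}\sqrt{kT/\gamma}$ for $T\ge\max\{2T_1,k/\gamma\}$.

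## 5 Non-convex legal sets

Now let $K\subseteq\Delta(A)$ be any non-empty closed set. Let $W\subseteq\Delta(A)$ be a non-empty closed set of alternatives, and take the maximum in (2) over $W$. In this section $\|\cdot\|$ is the Euclidean norm.

**Theorem 3.** *(i) Suppose that $\operatorname{conv}W\not\subseteq K$. Then there are a finite set $B$, a payoff function $f$ and a constant $c>0$ with the following property. For every $T_1$ and every $T_1$-legal strategy, some fixed sequence of states gives $\mathbb P(\mathrm{Reg}_T\ge cT)\ge c$ for infinitely many $T$.*

*(ii) Let $N\ge3$. Let $K'$ be a closed convex set of diameter $R$ whose $26R$-neighborhood lies in $\Delta(A)$. Suppose that $K'$ contains the ball of radius $\rho>0$ around $z$. Let $K=W$ be $K'$ with the open ball of radius $\rho/20$ around $z$ removed. Then there are constants $T_1$ and $r$ such that, for every $f$, some $T_1$-legal strategy has $\mathbb E[\mathrm{Reg}_T]\le\sqrt{T\ln N}+r$ for all $T$ and all fixed sequences.*

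Say that a strategy has *no regret in probability* if $\mathbb P(\mathrm{Reg}_T\ge cT)\to0$ for every $c>0$ and every fixed sequence. Part (i), together with Theorem 1 applied to $\operatorname{conv}W$, gives a characterization.

**Corollary 2.** *Suppose that $\operatorname{conv}W$ has a non-empty interior. The inclusion $\operatorname{conv}W\subseteq K$ holds if and only if, for every $B$ and $f$, some strategy is legal after a deterministic time and has no regret in probability. For $W=K$, the condition is that $K$ be convex.*

### 5.1 The proof of Theorem 3(i)

Choose $z\in\operatorname{conv}W\setminus K$, and let $\rho>0$ be its distance from $K$. Fix a positive integer $k$ with $(k+1)\rho-\sqrt2\ge\sqrt{14k}$. Let $B=\{0,\frac1k,\dots,1\}^A$ and $f(a,b)=b(a)$.

Suppose that the first $n\ge T_1$ states have been fixed. Append $k$ blocks of $n$ rounds each, and put $T=(k+1)n$. Let $y_j$ be the empirical frequency of actions in block $j$, and let $U_j=\sum_{i\le j}(z-y_i)$.

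Consider first an adaptive rule. Throughout block $j$, it uses a state $\beta_j\in B$ nearest to the vector with coordinates $\frac12+\frac1{2k}U_{j-1}(a)\in[0,1]$. Each coordinate is rounded by at most $\frac1{2k}$. The vector $z-y_j$ has coordinate sum zero, and it satisfies $\|z-y_j\|_1\le2$ and $\|z-y_j\|^2\le2$. Hence
$$\sum_{j=1}^k\langle\beta_j,z-y_j\rangle\ge\frac1{2k}\sum_{j=1}^k\langle U_{j-1},U_j-U_{j-1}\rangle-1\ge\frac{\|U_k\|^2}{4k}-\frac32 .$$

We have $U_k=(k+1)(z-\bar a^T)-(z-\bar a^n)$. Legality at time $T$ therefore gives $\|U_k\|\ge\sqrt{14k}$, so the sum above is at least $2$. By linearity, the best alternative in $W$ does at least as well as $z$. The first $n$ rounds contribute at least $-n$ to the regret against $z$. Thus, with probability one,
$$\mathrm{Reg}_T\ge2n-n=\frac T{k+1}.$$

The rule selects some tuple $(\beta_1,\dots,\beta_k)$ with probability at least $|B|^{-k}$. Every history that leads to this tuple has the same probability when the tuple is fixed in advance. We have thus found a fixed extension of the first $n$ states under which $\mathbb P(\mathrm{Reg}_T\ge T/(k+1))\ge|B|^{-k}$.

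Repeat the construction with $T$ in place of $n$, and so on. The resulting infinite sequence proves (i) with $c=\min\{\frac1{k+1},|B|^{-k}\}$. $\square$

### 5.2 The proof of Theorem 3(ii)

We construct two paths of frequencies that pass on opposite sides of the hole and average to the baseline path. One coin toss selects between them.

Put $E=N^{3/2}$ and $r=\lceil E/\rho\rceil$. Let $p_t=z$ for $t\le r$. From round $r+1$ on, let $p_t$ be given by Lemma 1 for $K'$. Define $Y_t=\sum_{s\le t}(p_s-z)$. Then $\|Y_t-Y_{t-1}\|\le R$, and $\rho\le R$.

We maintain a unit vector $\omega_t$ in the space of vectors with coordinate sum zero, which has dimension at least two. Choose $\omega_0$ arbitrarily. To obtain $\omega_t$, turn $\omega_{t-1}$ along a shortest arc toward the unit vectors orthogonal to $Y_t$. Stop on reaching them, or after an angle of $48R/(\rho t)$, whichever comes first.

**Lemma 5.** *If $t\ge20R/\rho$ and $\|Y_t\|\ge\rho t/5$, then $\omega_t\perp Y_t$.*

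Set $h_t=(\rho t/2-\|Y_t\|)^+$ and $V_t=h_t\omega_t$, so that $V_0=0$. Then
$$\|V_t-V_{t-1}\|\le|h_t-h_{t-1}|+h_t\|\omega_t-\omega_{t-1}\|\le\frac\rho2+R+24R\le26R .$$
Toss one fair sign $\xi$. The vectors $p_t+\xi(V_t-V_{t-1})$ belong to $\Delta(A)$ and are known before round $t$. Use them as recommendations for the rule of Lemma 3, with coins independent of $\xi$.

Against a fixed sequence, Lemma 3(b) applies conditionally on $\xi$. Averaging over $\xi$ gives $\mathbb E[\mathbb 1_{a_t}]=p_t$. Since $W\subseteq K'$, the regret bound follows from Lemma 1.

It remains to prove legality. By Lemma 3(a),
$$S_t-tz=Y_t+\xi V_t+e_t,\qquad\|e_t\|\le E .$$
Let $t\ge T_1:=\lceil20\max\{R,E\}/\rho\rceil$.

*The frequency avoids the hole.* If $\|Y_t\|\ge\rho t/5$, Lemma 5 gives $\|Y_t+\xi V_t\|\ge\rho t/5$. Otherwise, $\|Y_t+\xi V_t\|\ge h_t-\|Y_t\|\ge\rho t/10$. As $E\le\rho t/20$, in both cases $\|\bar a^t-z\|\ge\rho/20$.

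*The frequency lies in $K'$.* If $h_t>0$, then $\|Y_t+\xi V_t\|\le\rho t/2$, so $\|\bar a^t-z\|\le\rho$. If $h_t=0$, then
$$S_t=r(z+e_t/r)+\sum_{r<s\le t}p_s .$$
Here $z+e_t/r\in K'$ because $E/r\le\rho$, so $\bar a^t\in K'$ by convexity. $\square$

## 6 Conclusions and Open Problems

### 6.1 Contributions

Theorem 1 answers the first question of [6] in a strong form: sure legality costs an additive constant, for every convex legal set with a non-empty interior. Theorem 2 shows that adaptivity raises this cost to order $\sqrt{T/d}$ and no further. Both strategies have a nearly optimal grace period. Theorem 3 addresses the second question of [6]. It identifies the admissible sets of alternatives for no-regret in probability, and shows that the expected-regret criterion permits some non-convex sets.

### 6.2 Open Problems

**The additive constant.** Inequalities (3) and (5) place the worst-case additive cost between order $1/d$ and order $N/d$. We have not determined its dependence on $N$.

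**One strategy for both adversaries.** Theorems 1 and 2 use different strategies. Can a single strategy attain both (5) and (6)?

**Non-convex sets under expected regret.** Theorem 3(ii) gives a family of examples, not a characterization. Which closed sets admit a legal strategy with sublinear expected regret against fixed sequences?

## 7 Appendix

**Proof of Lemma 1.** Let $\psi(p)=\sum_ap_a\ln(Np_a)$, which takes values in $[0,\ln N]$. Put $\eta_s=2\sqrt{(\ln N)/s}$ and $G_s=g_1+\dots+g_s$, and define
$$\Phi_s(G)=\max_{p\in K}\{\langle G,p\rangle-\psi(p)/\eta_s\}.$$
Let $p_s$ attain $\Phi_s(G_{s-1})$. It has full support, because $K$ contains a point with full support and $y\ln y$ has slope $-\infty$ at zero. First-order optimality gives, for every $p\in K$,
$$\langle G_{s-1},p\rangle-\psi(p)/\eta_s\le\Phi_s(G_{s-1})-\mathrm{KL}(p\,\|\,p_s)/\eta_s ,$$
where $\mathrm{KL}$ is relative entropy.

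Write $y=\frac12\|p-p_s\|_1$. Then $\langle g_s,p-p_s\rangle\le y$, and Pinsker's inequality gives $\mathrm{KL}(p\,\|\,p_s)\ge2y^2$. Since $y-2y^2/\eta_s\le\eta_s/8$,
$$\Phi_s(G_s)\le\Phi_s(G_{s-1})+\langle g_s,p_s\rangle+\eta_s/8 .$$
Moreover, $\Phi_{s+1}\le\Phi_s$, $\Phi_1(0)\le0$, and $\Phi_n(G_n)\ge\max_{p\in K}\langle G_n,p\rangle-(\ln N)/\eta_n$. Summing over $s$ bounds the regret by
$$\frac{\ln N}{\eta_n}+\sum_{s\le n}\frac{\eta_s}8\le\sqrt{n\ln N}.\qquad\square$$

**Proof of Lemma 3.** Identify $A$ with $\{1,\dots,N\}$. For every level $j\ge1$ and every pair $a<a'$, prepare a list of signs
$$\xi_1,\,-\xi_1,\,\xi_2,\,-\xi_2,\dots$$
The coins $\xi_i$ are fair, and independent within and across lists.

In round $s$, first draw an independent uniform $\zeta_s\in[0,1)$. With $F_a=\sum_{i\le a}p_s(i)$, set
$$x_a=2^{-s}\big(\lfloor2^sF_a+\zeta_s\rfloor-\lfloor2^sF_{a-1}+\zeta_s\rfloor\big).$$
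Then $x\in\Delta(A)\cap2^{-s}\mathbb Z^A$, $\mathbb E[x]=p_s$ and $\|x-p_s\|_\infty\le2^{-s}$.

Next, process the levels $j=s,s-1,\dots,1$. At the start of level $j$, the integers $2^jx_a$ sum to $2^j$, so an even number of them are odd. Pair these coordinates in increasing order. For each pair $a<a'$, take the next unused sign $\xi$ from the list of $(j,a,a')$, and add $\xi2^{-j}(\mathbb 1_a-\mathbb 1_{a'})$ to $x$. The result lies in $\Delta(A)\cap2^{-(j-1)}\mathbb Z^A$. After level $1$ it is a unit vector, and this vector defines $a_s$.

(a) Every initial segment of a list sums to $-1$, $0$ or $1$. Each coordinate belongs to $N-1$ lists at each level. Therefore,
$$|Q_n(a)|\le\sum_{s\ge1}2^{-s}+(N-1)\sum_{j\ge1}2^{-j}=N .$$

(b) Let $\mathcal G_j$ be generated by all the variables $\zeta_s$ and all coins at levels above $j$. When the recommendations are deterministic, $\mathcal G_j$ determines the input to level $j$ in every round. It thus determines which list positions are used at that level, and when. The coins at level $j$ are independent of $\mathcal G_j$. Hence every change made at level $j$ has conditional mean zero, and $\mathbb E[\mathbb 1_{a_s}]=p_s$.

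(c) Write the sum in the statement as $L_0+\sum_{j=1}^nL_j$, where $L_0$ comes from the initial roundings and $L_j$ from level $j$. The variable $L_0$ is a sum of $n$ independent centered terms, each lying in an interval of length $1$. Hoeffding's lemma gives $\mathbb E[e^{\theta L_0}]\le e^{\theta^2n/8}$.

Given $\mathcal G_j$, we have $L_j=\sum_i\alpha_i\xi_i$, a sum over the coins of level $j$ with fixed coefficients. If coin $i$ is used $n_i\le2$ times, then $|\alpha_i|\le n_i2^{-j}$. Each round uses at most $2^{j-1}$ pairs at this level. Thus
$$\sum_i\alpha_i^2\le2\cdot4^{-j}\sum_in_i\le n2^{-j},\qquad \mathbb E[e^{\theta L_j}\mid\mathcal G_j]\le e^{\theta^2n2^{-j}/2}.$$
The variables $L_0,L_{j+1},\dots,L_n$ are $\mathcal G_j$-measurable. Conditioning successively on $\mathcal G_1,\dots,\mathcal G_n$ bounds the moment generating function of the whole sum by $e^{5\theta^2n/8}$. Markov's inequality with $\theta=4x/(5n)$ gives (c). $\square$

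**Proof of Lemma 4.** In round $s$, draw $\hat a_s$ from $p_s$ with fresh randomness. If $Q_{s-1}(\hat a_s)\le\lambda_s$, play $a_s=\hat a_s$. Otherwise, play the first action $a$ with $Q_{s-1}(a)\le0$. Such an action exists because the coordinates of $Q_{s-1}$ sum to zero. Let $I_s$ be the indicator of a replacement.

Only the coordinate of the action played can increase. It increases by at most $1$, from a value of at most $\lambda_s$. This proves (a) by induction.

For (b), let $h_s=Q_{s-1}^+$ be the coordinatewise positive part, and let $\Lambda_s=\|Q_s^+\|_2^2$. Using $(y+y')^+\le|y^++y'|$ and $\|\mathbb 1_{a_s}-p_s\|_2^2\le2$, we get
$$\Lambda_s-\Lambda_{s-1}\le2\langle h_s,\mathbb 1_{a_s}-p_s\rangle+2 .$$
When a replacement occurs, $h_s(\hat a_s)>\lambda_s$ and $h_s(a_s)=0$. So $h_s(a_s)\le h_s(\hat a_s)-\lambda_sI_s$ in all cases, and
$$I_s\le\frac1{\lambda_s}+\frac{\langle h_s,\mathbb 1_{\hat a_s}-p_s\rangle}{\lambda_s}-\frac{\Lambda_s-\Lambda_{s-1}}{2\lambda_s}. \tag{11}$$
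Since $\Lambda_0=0$ and the thresholds are non-decreasing,
$$\sum_{s\le n}\frac{\Lambda_s-\Lambda_{s-1}}{\lambda_s}=\frac{\Lambda_n}{\lambda_n}+\sum_{s<n}\Lambda_s\Big(\frac1{\lambda_s}-\frac1{\lambda_{s+1}}\Big)\ge0 .$$
Also, $\langle g_s,p_s-\mathbb 1_{a_s}\rangle\le\langle g_s,p_s-\mathbb 1_{\hat a_s}\rangle+I_s$. Summing (11) therefore gives the inequality in (b), with
$$M_n=\sum_{s\le n}\Big\langle\frac{h_s}{\lambda_s}-g_s,\ \mathbb 1_{\hat a_s}-p_s\Big\rangle .$$
The vectors $h_s$, $g_s$ and $p_s$ are determined before $\hat a_s$ is drawn, so $(M_n)$ is a martingale. By (a) and $\lambda_s\ge1$, the entries of $h_s/\lambda_s-g_s$ lie in $[-1,2]$. This gives the stated range of the increments. $\square$

**Proof of Lemma 5.** Let $k=\lfloor\rho t/(10R)\rfloor$, so that $k\ge\rho t/(20R)$. For $t-k\le s\le t$ we have $\|Y_s\|\ge\rho t/10\ge2R$. Hence, for $t-k<s\le t$, the angle between $Y_{s-1}$ and $Y_s$ is at most
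$$\arcsin\frac{10R}{\rho t}\le\frac{16R}{\rho t}.$$

Let $\alpha_s=|\angle(\omega_s,Y_s)-\pi/2|$. This is the angular distance from $\omega_s$ to the unit vectors orthogonal to $Y_s$. The triangle inequality for angles and the turning rule give
$$\alpha_s\le\Big(\alpha_{s-1}+\frac{16R}{\rho t}-\frac{48R}{\rho s}\Big)^+\le\Big(\alpha_{s-1}-\frac{32R}{\rho t}\Big)^+ .$$
Now $\alpha_{t-k}\le\pi/2$, while $32Rk/(\rho t)\ge1.6>\pi/2$. Therefore $\alpha_t=0$. $\square$
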